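\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathcal{B}}

\title{A Taylor-Free Proof of the Hessian-Free Unlearning Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified unlearning requires a bound on the distance between an updated model and
the model that retraining would produce. For their Hessian-free update, Qiao, Zhang,
Tang and Wei give the bound $\mathcal{O}(\eta G m\rho^{nE/|\B|})$, for convex and
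non-convex losses and geometrically decaying stepsizes. Their proof carries Taylor
remainders through every epoch. We prove the theorem from two elementary facts,
without expanding a gradient or comparing the two runs step by step. First, the
learning run, the retraining run and the update are each bounded in terms of the sum
of the stepsizes. Second, the same stepsizes keep $\rho^T$ above an explicit positive
constant, whatever the number $T$ of steps. The proof takes a few lines, uses
derivatives only at the iterates, and removes the factor $m$. It also shows that the
guarantee does not express exponential decay in the sample size, and a quadratic
example confirms that the error need not decay.
\end{abstract}

\section{Introduction}

Privacy law allows people to withdraw their data, including data already used to
train a model. Retraining after each request is expensive, so \emph{certified
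unlearning} instead corrects the trained model and adds noise that masks the remaining
error \citep{guo,sekhari}. The noise is calibrated to an upper bound on this error.
Anyone who relies on the certificate therefore relies on the proof of that bound.

\citet{qiao} correct the model by adding vectors precomputed along the trajectory of
stochastic gradient descent (SGD). Their main result, the Unlearning Guarantee (their
Theorem~4), bounds the error without assuming convexity or convergence. Its proof
(i)~linearizes each retraining step, (ii)~propagates two families of errors within
and across epochs, and (iii)~sums and recombines the resulting series. This raises the
following question.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\emph{\textbf{(Q)} Can the Unlearning Guarantee be
proved, for convex and non-convex losses alike, without analyzing the linearization?}}}
\end{center}

We answer \textbf{\emph{(Q)}} by bounding the right-hand side of the guarantee from
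below. After that, the triangle inequality suffices for the left-hand side.
Table~\ref{tab:summary} compares the arguments, and our contributions are as follows.

\begin{itemize}
\item \textbf{Short Proof.} We derive the guarantee from a triangle inequality and a
telescoping sum of scalars. No external result is used (Theorem~\ref{thm:main}).
\item \textbf{Explicit Constants.} The bound holds for every forgetting set, has no
factor $m$, and needs no control of Taylor remainders. The convex rate and the
generalization bound follow from the same two lemmas
(Corollaries~\ref{cor:convex} and~\ref{cor:gen}).
\item \textbf{Meaning of the Guarantee.} We take $\rho$ to cover all steps and $G$ to
cover both runs, as the original proof does. Two examples show that the theorem is
false if either convention is dropped (Appendix~\ref{app:discussion}).
\end{itemize}

\begin{table}[t]
\centering\small
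\caption{\textbf{Summary of Proofs.} Here $T$ counts SGD steps and $m$ counts
forgotten samples.}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Proof & Taylor remainders & Propagated error terms & Bound\\
\midrule
\citet{qiao} & one per step & two families & $\mathcal{O}(\eta Gm\rho^T)$\\
This paper & none & none & $\mathcal{O}(\eta G\rho^T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Two lines of work are closest to ours. (1)~\textbf{Trajectory Influence.} The
correction vector is the SGD-influence estimator of \citet{hara}. They bound its error
over one epoch, both for smooth strongly convex losses and for non-convex losses with
Lipschitz Hessians. \citet{thudi} unroll SGD to study unlearning, and \citet{deng}
study the error of trajectory estimators through propagated residuals. We know of no
proof of the Unlearning Guarantee in its stated generality other than the original
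argument.

(2)~\textbf{Algorithmic Stability.} Bounding the distance between two runs by the sum
of their step lengths is standard. It is the bounded-update case of the growth
recursion of \citet{hardt}, and it is Lemma~2 of \citet{qiao}. We reprove it within
Lemma~\ref{lem:upper}. Our Lemma~\ref{lem:lower} is a quantitative relative of the
classical fact that $\prod_t(1-x_t)>0$ for summable $x_t\in[0,1)$. \citet{qiao} remark
that $\rho$ approaches $1$ in long runs, and \citet{mu} comment that the method lacks a
guarantee that improves with the dataset size. Our contribution is the observation that
a lower bound on $\rho^T$ replaces the whole error analysis.

\section{Problem Formulation}

\textbf{Learning.} Fix samples $z_1,\dots,z_n$, a loss $\ell(\w;z)$, an initial point
$\w_0\in\mathbb{R}^d$, and nonempty batches
$\B_0,\dots,\B_{T-1}\subseteq\{1,\dots,n\}$. SGD computes
\begin{equation}\label{eq:learn}
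\w_{t+1}=\w_t-\frac{\eta_t}{|\B_t|}\sum_{i\in\B_t}\nabla\ell(\w_t;z_i).
\end{equation}
We number the steps consecutively across epochs. If $|\B|$ is the largest batch size
and the run contains at least $E$ full epochs, then
\[
T\ \ge\ N:=nE/|\B|.
\]
We use nothing else about the batches.

\textbf{Unlearning.} Let $U\subseteq\{1,\dots,n\}$ index $m\ge1$ samples to be
forgotten. As in \citet{qiao}, retraining starts at $\w_0^{-U}=\w_0$ and omits these
samples from the same updates:
\begin{equation}\label{eq:retrain}
\w^{-U}_{t+1}=\w^{-U}_t-\frac{\eta_t}{|\B_t|}\sum_{i\in\B_t\setminus U}
\nabla\ell(\w^{-U}_t;z_i).
\end{equation}
Write
\[
\Hm_t=\frac1{|\B_t|}\sum_{i\in\B_t}\nabla^2\ell(\w_t;z_i),\qquad
\A_t=\I-\eta_t\Hm_t,\qquad
\f_t(\w)=\frac1{|\B_t|}\sum_{i\in\B_t\cap U}\nabla\ell(\w;z_i).
\]
The Hessian-free method adds one stored vector to $\w_T$ for each forgotten sample. The
sum of these vectors is the \emph{approximator}
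\begin{equation}\label{eq:approx}
\av_T^{-U}=\sum_{t=0}^{T-1}\eta_t\,\A_{T-1}\cdots\A_{t+1}\,\f_t(\w_t),
\end{equation}
where an empty product is $\I$. Equivalently, $\av_0^{-U}=0$ and
$\av_{t+1}^{-U}=\A_t\av_t^{-U}+\eta_t\f_t(\w_t)$. The quantity to be bounded is the
\emph{approximation error}
\[
\Delta^{-U}=\w_T^{-U}-\w_T-\av_T^{-U}.
\]
The derivatives in \eqref{eq:learn}--\eqref{eq:approx} are assumed to exist. We use the
Euclidean norm for vectors and the operator norm for matrices.

\section{Main Intuition}

Suppose that $\eta_t=\eta q^t$, that gradients have norm at most $G$, and that
$\|\A_t\|\le\rho$ at every step. There are two regimes.

\textbf{\emph{Case} 1 ($\rho\ge1$).} Neither run can travel farther than
$\eta G/(1-q)$, and the approximator is at most $\rho^T$ times this length. The
triangle inequality already gives an error of order $\eta G\rho^T$.

\textbf{\emph{Case} 2 ($\rho<1$).} The same reasoning gives an error of order $\eta G$,
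which appears to miss an exponentially small factor. But the last matrix $\A_{T-1}$ is
within $\mathcal{O}(q^T)$ of the identity. Hence $1-\rho=\mathcal{O}(q^T)$, and
$\rho^T$ is not small. Only a constant factor is missing.

\section{Theoretical Analysis}

\subsection{Approximation Error Analysis}

\begin{assumption}\label{as:main}
The stepsizes are $\eta_t=\eta q^t$ with $\eta>0$ and $0<q<1$. Every sample gradient in
\eqref{eq:learn} and \eqref{eq:retrain} has norm at most $G$. For all $t<T$, we have
$\|\Hm_t\|\le K$ and $\|\A_t\|\le\rho$, where $\rho>q$.
\end{assumption}

The runs are finite, so the bounds $G$ and $K$ always exist. The setting of
\citet{qiao} is a special case. They choose $\lambda$ and $M$, of either sign, with
$\lambda\I\preceq\nabla^2\ell(\w_t;z_i)\preceq M\I$ at the learning iterates. Their
$\rho$, and a valid choice of $K$, are then
\begin{equation}\label{eq:rho}
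\rho=\max_{t<T}\max\{|1-\eta_t\lambda|,\,|1-\eta_tM|\},\qquad
K=\max\{|\lambda|,|M|\}.
\end{equation}
Taking $t=0$ shows that $\eta K\le1+\rho$ for these choices.

The first lemma bounds the error from above, and the second bounds $\rho^T$ from below.

\begin{lemma}\label{lem:upper}
Under Assumption~\ref{as:main}, with $P=\prod_{t<T}\max\{1,\|\A_t\|\}$,
\[
\|\Delta^{-U}\|\le\frac{3\eta G}{1-q}\,P.
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as:main}, we have $c\rho^T\ge1$, where
$c=1+\dfrac{\eta K}{\rho-q}$.
\end{lemma}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Since
$P\le\max\{1,\rho^T\}\le c\rho^T$, they yield the guarantee.

\begin{theorem}[\textbf{Unlearning Guarantee}]\label{thm:main}
Under Assumption~\ref{as:main}, for every forgetting set $U$,
\begin{equation}\label{eq:main}
\|\Delta^{-U}\|\le\frac{3}{1-q}\Big(1+\frac{\eta K}{\rho-q}\Big)\,\eta G\rho^T.
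\end{equation}
Moreover, $\|\Delta^{-U}\|\le C\,\eta Gm\,\rho^{nE/|\B|}$, where $C$ depends only on
$q$, $\rho$ and $\eta K$. With the choices \eqref{eq:rho}, $C$ can be taken to depend
only on $q$ and $\rho$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The second assertion is Theorem~4 of
\citet{qiao}, whose implied constant also depends on $q$ and $\rho$.

Their Corollary~5 concerns strongly convex Lipschitz losses. No function has both
properties on all of $\mathbb{R}^d$, so we state the hypothesis on a domain.

\begin{assumption}\label{as:convex}
Both runs lie in a closed convex set $\mathcal{W}$ on which
$\|\nabla\ell(\cdot;z)\|\le L$ and $\lambda\I\preceq\nabla^2\ell(\cdot;z)\preceq M\I$
for every $z$, with $\lambda>0$. In addition, $\eta\le2/(M+\lambda)$, and $\rho$ and
$K$ are given by \eqref{eq:rho}.
\end{assumption}

\begin{corollary}\label{cor:convex}
Under Assumptions~\ref{as:main} and~\ref{as:convex}, we have $\rho<1$ and, for $E\ge1$,
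\[
\|\Delta^{-U}\|\le\frac{3\eta L}{1-q}\,c^{|\B|/E}\rho^{n}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. For bounded $|\B|/E$, this gives their rate
$\mathcal{O}(m\rho^n)$. Note that $\rho$ depends on $T$, and hence on $n$.
Appendix~\ref{app:rho} shows that it cannot be replaced by a fixed number below $1$.

\subsection{Generalization Analysis}

Let $F(\w)=\mathbb{E}_z[\ell(\w;z)]$ be the population risk, with minimizer $\w^*$ over
$\mathcal{W}$. The excess risk bound of \citet[Theorem~6]{qiao} is a sum of nonnegative
terms, one of which is $2L^2\rho^{nE/|\B|}/\lambda$. By Lemma~\ref{lem:lower}, this term
alone suffices, up to the factor $c$.

\begin{corollary}[\textbf{Generalization Guarantee}]\label{cor:gen}
Under Assumptions~\ref{as:main} and~\ref{as:convex}, every $\w\in\mathcal{W}$ satisfies
\[
F(\w)-F(\w^*)\le\frac{cL^2}{2\lambda}\,\rho^{nE/|\B|}.
\]
\end{corollary}

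The proof is in Appendix~\ref{app:cor}. In particular, the bound applies to the noisy
unlearned model, projected onto $\mathcal{W}$ if necessary.

\subsection{Comparison to Existing Proofs}

\textbf{Comparison of Steps.} The original proof starts from the path-length bound and
inserts it into a Taylor expansion at every step. It treats the steps that contain the
forgotten sample separately, unrolls one epoch and then all epochs, and combines three
geometric series. Our proof applies the path-length bound once, at the final time.
Lemma~\ref{lem:lower} replaces the remaining steps.

\textbf{Comparison of Hypotheses.} The original proof bounds a remainder
$o(\w_t^{-U}-\w_t)$ by $\|\w_t^{-U}-\w_t\|$, which requires information about the loss
away from the learning iterates. The theorems of \citet{hara} assume global Hessian
bounds, and a contraction argument in the style of \citet{hardt} needs Hessian bounds
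between the two runs. Theorem~\ref{thm:main} needs none of these, so it covers the
non-convex losses without global smoothness for which the guarantee was claimed.

\textbf{Comparison of Constants.} For $m=1$, Appendix~C.4 of \citet{qiao} reaches the
intermediate expression
\begin{equation}\label{eq:their}
2\eta G(\rho^T-q^{2T})\Big(\frac{\eta q}{(\rho-q)(\rho-q^2)}
+\frac1{|\B|(\rho-q)}\Big).
\end{equation}
For $\rho\le1$, the constants in \eqref{eq:main} and \eqref{eq:their} are both at most
quadratic in $1/(\rho-q)$. The factor $1/|\B|$ appears neither in their theorem nor in
ours. In fact, \eqref{eq:their} can fail under Assumption~\ref{as:main}
(Appendix~\ref{app:G}). Under Assumption~\ref{as:convex}, the factor $1/|\B|$ can be
recovered and the first term dropped (Appendix~\ref{app:batch}).

\section{Conclusion}

The Unlearning Guarantee follows from two consequences of geometric stepsize decay:
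the runs have bounded length, and $\rho^T$ is bounded below. The proof uses no
cancellation between the approximator and the true displacement, and the same bound
holds if the approximator is omitted. Explaining the empirical accuracy of the
Hessian-free update therefore requires a different kind of estimate, such as the
second-order bound of \citet{hara}.

\appendix

\section{Discussions}\label{app:discussion}

This appendix explains the form of the statement. The proofs in
Appendix~\ref{app:proofs} do not depend on it.

\subsection{The Constant $\rho$ Must Cover Every Step}\label{app:rho}

Take $d=1$, $\ell(w;z)=\frac12(w-z)^2$, $w_0=0$, $\eta=\frac14$ and $q=\frac12$. Let
$n\ge3$, let $z_1=z_2=1$ and all other samples be $0$, and put $U=\{1,2\}$. Visit the
samples cyclically, one at a time, and let $y_t\in\{0,1\}$ be the sample used at
step $t$. Then $w_t^{-U}=0$ for all $t$, while
\[
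w_{t+1}=(1-\eta_t)w_t+\eta_ty_t,\qquad
a^{-U}_{t+1}=(1-\eta_t)a^{-U}_t+\eta_ty_t(w_t-1).
\]
Both assumptions hold with $\mathcal{W}=[0,1]$, $\lambda=M=L=G=1$ and
$\rho=1-\eta_{T-1}$. The unlearned model $s_t=w_t+a_t^{-U}$ satisfies
\[
s_{t+1}=(1-\eta_t)s_t+\eta_ty_tw_t\ \ge\ (1-\eta_t)s_t,\qquad
s_2=\eta_1\eta_0=\tfrac1{32}.
\]
Consequently, for all $n\ge3$ and $T\ge2$,
\[
|\Delta^{-U}|=s_T\ge\frac1{32}\Big(1-\sum_{t\ge2}\eta_t\Big)=\frac7{256}.
\]
The error tends to zero neither with $n$ nor with $E$. The theorem would therefore be
false with the first-step value $|1-\eta\lambda|=\frac34$ in place of $\rho$, or with
any other fixed number below $1$. For the same reason, $\mathcal{O}(m\rho^n)$ should not
be read as an improvement on $\mathcal{O}(m^2/n^2)$. The example also shows that
\eqref{eq:main} is attained up to an absolute constant for these parameters.

\subsection{The Constant $G$ Must Cover Both Runs}\label{app:G}

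Take $d=1$, $w_0=0$, $q=\frac12$, $n\ge3$, $U=\{1\}$, and two full-batch steps. Fix
$\Gamma\ge1$. The first sample has loss $-w$. Every other sample has a smooth loss
$\varphi$ with $|\varphi'|\le\Gamma$, where $\varphi'=1/(n-1)$ near $0$ and
$\varphi'(-\eta/n)=\Gamma$.

The learning run stays at $0$. There all sample gradients have norm at most $1$ and all
Hessians vanish, so $\rho=1$ and $K=0$. We have $w_1^{-U}=-\eta/n$ and
\[
w_2^{-U}=-\frac\eta n-\frac{\eta(n-1)\Gamma}{2n},\qquad
a_2^{-U}=-\frac{3\eta}{2n},\qquad
|\Delta^{-U}|=\eta\,\frac{(n-1)\Gamma-1}{2n}.
\]
Letting $\Gamma\to\infty$ shows that bounds along the learning run alone cannot control
the error. For $\Gamma=1$, Assumption~\ref{as:main} holds with $G=1$. If also $n=100$
and $\eta=0.01$, the error is $0.49\eta$, whereas \eqref{eq:their} is less than
$0.07\eta$.

\subsection{Dependence on the Batch Size}\label{app:batch}

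Under Assumptions~\ref{as:main} and~\ref{as:convex}, the stability argument of
\citet{hardt} gives a finer constant. The update map $\Phi_t$ in \eqref{eq:learn} has
Jacobian of norm at most $\rho$ on the convex set $\mathcal{W}$, so it is
$\rho$-Lipschitz there. Also,
$\w_{t+1}^{-U}=\Phi_t(\w_t^{-U})+\eta_t\f_t(\w_t^{-U})$. Thus
$\|\w_t^{-U}-\w_t\|$ and $\|\av_t^{-U}\|$ both satisfy $x_0=0$ and
$x_{t+1}\le\rho x_t+\eta_tL|\B_t\cap U|/|\B_t|$. Adding the two resulting bounds gives
\[
\|\Delta^{-U}\|\le2L\sum_{t<T}\frac{|\B_t\cap U|}{|\B_t|}\,\eta_t\rho^{T-1-t}.
\]
For batches of equal size, this is at most $2\eta Lm(\rho^T-q^T)/(|\B|(\rho-q))$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Write $\Delta^{-U}=(\w_T^{-U}-\w_0)-(\w_T-\w_0)-\av_T^{-U}$. By
\eqref{eq:learn}--\eqref{eq:approx}, each of these three vectors is a sum over $t<T$
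whose $t$-th term has norm at most $\eta_tGP$, because $P\ge1$ and
$\|\A_{T-1}\cdots\A_{t+1}\|\le P$. Finally, $\sum_t\eta_t\le\eta/(1-q)$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Taking norms in $\I=\A_t+\eta_t\Hm_t$ gives $1-\rho\le\eta Kq^t$ for every $t<T$.
Since $q<\rho$,
\[
\rho^{-T}-1=\sum_{t=0}^{T-1}\frac{1-\rho}{\rho^{t+1}}
\le\frac{\eta K}{\rho}\sum_{t\ge0}\Big(\frac q\rho\Big)^t=\frac{\eta K}{\rho-q}.
\]
Hence $\rho^{-T}\le c$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:lower} and $c\ge1$, we have $P\le\max\{1,\rho^T\}\le c\rho^T$.
Lemma~\ref{lem:upper} now gives \eqref{eq:main}.

It remains to replace the exponent $T$ by $N=nE/|\B|\le T$. If $\rho\le1$ or $T=N$, then
$\rho^T\le m\rho^N$, and we take $C=3c/(1-q)$. Otherwise $m\rho^N\ge1$, and
$P\le\prod_t(1+\eta_tK)\le e^{\eta K/(1-q)}$, so Lemma~\ref{lem:upper} gives the claim
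with $C=3e^{\eta K/(1-q)}/(1-q)$. Under \eqref{eq:rho}, we may replace $\eta K$ by
$1+\rho$ in both constants. \qed

\subsection{Proofs of Corollaries~\ref{cor:convex} and~\ref{cor:gen}}\label{app:cor}

For each of the finitely many steps, $0<\eta_t\lambda\le\eta_tM<2$. Hence $\rho<1$ and
$P=1$. By Lemma~\ref{lem:lower}, $\rho^{-n}\le c^{n/T}\le c^{|\B|/E}$. Together with
Lemma~\ref{lem:upper} for $G=L$, this proves Corollary~\ref{cor:convex}.

For Corollary~\ref{cor:gen}, put $r=\|\w-\w^*\|$. Strong convexity gives, for every $z$,
\[
\ell(\w;z)-\ell(\w^*;z)\le Lr-\frac\lambda2r^2\le\frac{L^2}{2\lambda}.
\]
Take the expectation over $z$ and use $1\le c\rho^T\le c\rho^N$. \qed

\end{document}
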